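\documentclass[journal,onecolumn,a4paper,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mythe}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myrem}{Remark}

\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\RM}{RM}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pue}{p_{\mathrm{ue}}}
\newcommand{\per}{p_{\mathrm{er}}}

\begin{document}
\sloppy

\title{Randomly Shortened Reed--Muller Codes of Constant Rate: A Sharp Distance Threshold and the Undetected-Error Limit of Generalized Polar Codes on Channels with Noiseless Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a binary memoryless symmetric channel with finitely many outputs that reveals its input with certainty with probability $I_0>0$, and let $I_0<R<I(W)$. We consider generalized polar codes of blocklength $N=2^n$ and rate tending to $R$, under arbitrary decoders with erasure. We show that the smallest undetected-error probability compatible with an erasure probability bounded away from $1$ is $2^{-2^{n-\kappa^*\sqrt n+o(\sqrt n)}}$, where $\kappa^*=Q^{-1}(I_0)-Q^{-1}(R)$. Reed--Muller codes attain this limit, with the best possible erasure exponent. No claim is made about decoding complexity.

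The main step is a sharp threshold. Shortening a Reed--Muller code of rate tending to $R\in(0,1)$ on a random fraction $p\in(0,R)$ of its positions raises its minimum distance from $N^{1/2+o(1)}$ to $N2^{-(Q^{-1}(p)-Q^{-1}(R)+o(1))\sqrt n}$ with high probability. A union bound over codewords cannot locate this threshold. We obtain it from a container theorem for Reed--Muller codes of constant rate and a cut-set criterion for erasures with unequal probabilities.
\end{abstract}

\section{Introduction}

The polar codes of Ar{\i}kan \cite{Arikan} achieve the capacity $I(W)$ of every binary memoryless symmetric (BMS) channel $W$, but their error probability decays only like $2^{-N^{1/2+o(1)}}$ in the blocklength $N=2^n$ \cite{AT}. The rate $R$ enters at the next order: Hassani et al.\ \cite{HMTU} showed that the double logarithm of the inverse error probability is $\frac n2+\frac{\sqrt n}{2}Q^{-1}(R/I(W))+o(\sqrt n)$. Reed--Muller codes are built from the same matrix and achieve capacity under optimal decoding \cite{Kudekar,RP,AS}. Their minimum distance is $N^{1/2+o(1)}$, so they face the same square-root barrier.

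A receiver that may declare an erasure can trade the probability $\pue$ of an undetected error against the probability $\per$ of an erasure \cite{Forney}. Nasser \cite{Nasser} studied this trade-off for generalized polar (GP) codes, a class containing both families, under successive cancellation decoders with erasure (SCE). The governing parameter is the probability $I_0$ that a channel output determines the input. Below the rate $I_0$ one can have $\pue=0$. Above it, the converse stated in \cite{Nasser} for SCE decoders is again of square-root type. That paper closes by asking for an estimate of the trade-off which depends on $R$.

We give such an estimate when the restriction to SCE decoders is removed. For channels with finitely many outputs and $0<I_0<R<I(W)$, the best GP codes with $\per$ bounded away from $1$ satisfy
\[
\log_2\log_2\frac1{\pue}=n-\big(Q^{-1}(I_0)-Q^{-1}(R)\big)\sqrt n+o(\sqrt n).
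\]
Reed--Muller codes attain this value. They do so with $\per=(1-I_0)^{(1+o(1))d}$, where $d$ is their minimum distance, and no GP code of the same size with such a $\pue$ has a better erasure exponent.

A codeword can be confused with the transmitted one only if the two agree wherever the output is noiseless. The problem is therefore to find the minimum distance of a Reed--Muller code shortened on a random set too small to determine the codeword. The natural tool is the weight distribution. The derivative method of Kaufman, Lovett and Porat \cite{KLP}, refined in \cite{ASW,SS}, loses a factor of order $\log(N/w)$ in the exponent at weight $w$, and a union bound based on it stops at $w=N2^{-\Theta(\sqrt{n\log n})}$. The bounds of \cite{Sam,HSS} avoid this factor, but they involve the global rate $R$ and give nothing here when $I_0<R$. In fact, even the exact weight distribution puts the union bound at the wrong threshold (Remark~\ref{rem:union}).

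We use two other tools. The first is a container theorem, in the sense of \cite{BMS,ST}: at constant rate, the codewords of weight at most $w$ are almost contained in $2^{o(w)}$ sets of size $w2^{o(\sqrt n)}$. A container need not have any symmetry. The second tool is therefore a sufficient condition for correcting independent erasures whose probabilities vary arbitrarily with the position. As a by-product, the two tools determine the number of codewords of weight at most $w=o(N)$, at constant rate, up to a factor $2^{o(w)}$.

\section{Preliminaries}

\subsection{Notation}

Logarithms and entropies are in base $2$, $h$ is the binary entropy function, and $Q$ is the standard Gaussian tail function. Positions are points of $\F^n$, and we identify a word $c:\F^n\to\F$ with its support, so that $|c|$ is its weight. For a linear code $C$ and a set $B$ of positions, let $C[B]=\{c\in C:c\subset B\}$. The minimum distance of $C$ shortened on $P$ is
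\[
d(C,P)=\min\{|c|:\ c\in C,\ c\neq0,\ c\cap P=\emptyset\},
\]
with $\min\emptyset=\infty$.

For a vector $\lambda=(\lambda_x)$ of probabilities, $E\sim\lambda$ means that the random set $E$ contains each $x$ independently with probability $\lambda_x$. A scalar stands for a constant vector, and $\lambda(B)=\sum_{x\in B}\lambda_x$.

\subsection{Channels and erasure schemes}

As in \cite{Nasser}, a BMS channel is a finite mixture $W=\sum_ip_i\cdot\BSC(\epsilon_i)$, where $p_i>0$, $0\le\epsilon_i\le\frac12$, and the receiver learns the index $i$. A position is \emph{noiseless} if its component has $\epsilon_i=0$. This has probability $I_0$, which is denoted $I_0^{\mathrm{GP}}(W)$ in \cite{Nasser}. At all other positions the likelihood ratio lies in $[\xi,1/\xi]$, for a constant $\xi=\xi(W)\in(0,1]$.

A uniformly chosen codeword is transmitted. The decoder returns a codeword or an erasure. We write $\per$ for the probability of an erasure and $\pue$ for the probability that a wrong codeword is returned.

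\subsection{Generalized polar codes and Reed--Muller codes}

With a suitable labeling of the rows, the columns of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]^{\otimes n}$ are the monomials $x^J=\prod_{i\in J}x_i$, $J\subset\{1,\ldots,n\}$; see \cite{Bardet}. The definition in \cite{Nasser} thus takes the following form.

\begin{mydef}
A \emph{monomial code} is the linear span of a set $\{x^J:J\in\mathcal I\}$ of monomials. A \emph{GP code} is a coset of a monomial code.
\end{mydef}

The Reed--Muller code $\RM(r,n)$ is spanned by the monomials of degree at most $r$. It has rate $\rho(r,n)=2^{-n}\sum_{0\le i\le r}\binom ni$, minimum distance $2^{n-r}$ and dual $\RM(n-r-1,n)$. Composition with an affine map does not increase degrees, and every function on the Hamming ball $\{x:|x|\le r\}$ extends to a polynomial of degree at most $r$ \cite[Ch.~13]{MS}.

Throughout, we fix $R\in(0,1)$ and integers $r_n$ with $\rho(r_n,n)\to R$. Put
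\[
C_n=\RM(r_n,n),\qquad d_n=2^{n-r_n},\qquad R(\kappa)=Q\big(Q^{-1}(R)+\kappa\big),
\]
with $R(\infty)=0$. The central limit theorem gives $\log d_n=\frac n2+\frac{\sqrt n}{2}Q^{-1}(R)+o(\sqrt n)$ and
\begin{equation}
\rho(r_n+j-k,\,n-k)\to R(\kappa)\quad\text{if }j=o(\sqrt n)\text{ and }k/\sqrt n\to\kappa\in[0,\infty).
\label{eq:clt}
\end{equation}
So $R(\kappa)$ is the limiting rate of the part of $C_n$ supported on a subcube of codimension $\kappa\sqrt n$.

Apart from textbook facts, we use one result without proof, and only in Section~\ref{sec:decoder}. It is the theorem of Abbe and Sandon \cite{AS}: \emph{if $W'$ is a BMS channel and $R<I(W')$, the block error probability of $C_n$ on $W'$ under maximum-likelihood decoding tends to $0$.}

\section{Erasure schemes with unrestricted decoders}

\begin{mydef}
For $0<p<R$, let $\kappa^*(p)=Q^{-1}(p)-Q^{-1}(R)$. This is the positive solution of $R(\kappa)=p$.
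\end{mydef}

Our main result is the following.

\begin{mythe}
\label{the:main}
Let $W$ be a BMS channel with finitely many outputs, and let $0<I_0<R<I(W)$.
\begin{enumerate}
\item[(a)] For every $\kappa>\kappa^*(I_0)$, the codes $C_n$ have decoders with
\[
\pue\le2^{-N2^{-\kappa\sqrt n}}\qquad\text{and}\qquad\per\le(1-I_0)^{(1-o(1))d_n}.
\]
\item[(b)] Take any GP codes of length $2^n$ with at least $|C_n|$ codewords, and any decoders. If $\pue\le2^{-N2^{-\kappa\sqrt n}}$ for a fixed $\kappa<\kappa^*(I_0)$ and all large $n$, then $\per\to1$. If $\log(1/\pue)/d_n\to\infty$, then $\per\ge(1-o(1))(1-I_0)^{d_n}$.
\end{enumerate}
\end{mythe}

Consecutive Reed--Muller rates differ by $O(1/\sqrt n)$. Hence part (b) applies, for a suitable $r_n$, to every sequence of GP codes whose rates tend to $R$. The theorem rests on the next one.

\begin{mythe}
\label{the:short}
Let $0<p<R$ and $P\sim p$. Then
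\[
\PP\big(d(C_n,P)\le N2^{-\kappa\sqrt n}\big)=
\begin{cases}
1-o(1)&\text{if }\kappa<\kappa^*(p),\\
(1-p)^{(1+o(1))d_n}&\text{if }\kappa>\kappa^*(p).
\end{cases}
\]
\end{mythe}

We first prove the converse statements. We then develop the two tools and apply them.

\subsection{The converse}

\begin{myprop}
\label{prop:conv}
Let $C$ be a monomial code of length $2^n$ with $|C|\ge|C_n|$, let $0<p<R$, and let $P\sim p$. Then $\PP(d(C,P)\le d_n)\ge(1-p)^{d_n}$. Moreover, $\PP(d(C,P)\le N2^{-\kappa\sqrt n})\to1$ for every $\kappa<\kappa^*(p)$, uniformly in $C$.
\end{myprop}
\begin{proof}
Let $0\le k\le r_n$. Since $\binom{|J|}k$ is nonnegative and nondecreasing in $|J|$,
\[
\sum_{|K|=k}\big|\{J\in\mathcal I:J\supset K\}\big|=\sum_{J\in\mathcal I}\binom{|J|}k\ge\sum_{|J|\le r_n}\binom{|J|}k=\binom nk2^{n-k}\rho(r_n-k,n-k).
\]
The monomials with $J\supset K$ are supported on the subcube $\{x:x_i=1\text{ for all }i\in K\}$. So some subcube $B$ of size $2^{n-k}$ satisfies $\dim C[B]\ge\rho(r_n-k,n-k)|B|$. Whenever $|P\cap B|<\dim C[B]$, a nonzero word of $C[B]$ vanishes on $P$.

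Taking $k=r_n$ gives the first claim. For the second, we may assume $\kappa\ge0$ and take $k=\lceil\kappa\sqrt n\rceil$. Then $\dim C[B]/|B|\ge R(\kappa)-o(1)$ by \eqref{eq:clt}, while $|P\cap B|/|B|\to p<R(\kappa)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}(b)]
Let the code be a coset of $C$, and let $P\sim I_0$ be the set of noiseless positions. Suppose that an output $y$ is decoded to $\hat c$, and that $c\in C\setminus\{0\}$ has weight at most $w$ and avoids $P$. Then $W^N(y|\hat c+c)\ge\xi^wW^N(y|\hat c)$. Given $y$, a correct decision is therefore at most $\xi^{-w}$ times as likely as a wrong one. Summing over $y$ gives
\begin{equation}
\PP(d(C,P)\le w)\le\per+2\xi^{-w}\pue.
\label{eq:conv}
\end{equation}
Now apply Proposition~\ref{prop:conv}, first with $w=N2^{-\kappa'\sqrt n}$ for some $\kappa<\kappa'<\kappa^*(I_0)$, and then with $w=d_n$.
\end{proof}

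\begin{myrem}
The assumption $I_0>0$ is necessary in part (a). If $I_0=0$, then \eqref{eq:conv} with $w=d_n$ gives $\pue\ge\frac12(1-\per)\xi^{d_n}$.
\end{myrem}

\subsection{Erasures with unequal probabilities}

The first lemma says that a slightly thinned random set is very close to any downward closed family of non-negligible probability. Its proof follows the induction method of Talagrand \cite{Tal}.

\begin{mylem}
\label{lem:thin}
Let $\mathcal A$ be a family of subsets of a finite set $B$ that is closed under taking subsets. Let $\lambda\in[0,1]^B$ and $q>1$, and suppose that $a=\PP_{E\sim\lambda}(E\in\mathcal A)>0$. Then $\Delta(E)=\min_{A\in\mathcal A}|E\setminus A|$ satisfies
\[
\EE_{E\sim\lambda/q}\big[q^{\Delta(E)}\big]\le1/a.
\]
\end{mylem}
\begin{proof}
We use induction on $|B|$, the empty case being trivial. Fix $x\in B$. Let $\mathcal A_0$ and $\mathcal A_1$ consist of the sets $A\subset B\setminus\{x\}$ with $A\in\mathcal A$ and with $A\cup\{x\}\in\mathcal A$, respectively. Let $a_0\ge a_1$ be their probabilities, let $\Delta_0,\Delta_1$ be their distance functions evaluated at $E\setminus\{x\}$, and put $u=a_1/a_0$. Then $a=a_0(1-\lambda_x(1-u))$.

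We have $\Delta\le\Delta_0$ if $x\notin E$, and $\Delta\le\min\{1+\Delta_0,\Delta_1\}$ if $x\in E$. Put $v=\min\{q,1/u\}$, with $v=q$ if $u=0$. Then $v-1\le v(1-u)\le q(1-u)$. By the induction hypothesis,
\[
\EE[q^\Delta]\le\frac1{a_0}\Big(1+\frac{\lambda_x}q(v-1)\Big)\le\frac{1+\lambda_x(1-u)}{a_0}\le\frac1a.\qedhere
\]
\end{proof}

A code $C$ cannot correct more than $|B|-\dim C[B]$ erasures inside a set $B$. For Reed--Muller codes these cut-set conditions are also sufficient, after a little slack in the erasure probabilities and in the degree.

\begin{myprop}[Cut-set criterion]
\label{prop:cut}
Let $r,j\ge0$ be integers with $r+j<m$, and let $q>1$. Suppose that $\lambda\in[0,1]^{\F^m}$ satisfies
\begin{equation}
q^2\lambda(B)\le|B|-\dim\RM(r+j,m)[B]\qquad\text{for all }B\subset\F^m.
\label{eq:cut}
\end{equation}
Then, for $E\sim\lambda$,
\[
\PP\big(\RM(r,m)[E]\ne\{0\}\big)\le\frac q{q-1}\,4^m\,q^{-2^j}.
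\]
\end{myprop}
\begin{proof}
Put $C=\RM(r,m)$ and $r'=m-r-j-1$. By duality, the right side of \eqref{eq:cut} is the dimension $k(B)$ of the restriction of $\RM(r',m)$ to $B$. Taking singletons shows that $q\lambda_x\le1$ for all $x$.

Fix $B\neq\emptyset$, so that $k(B)\ge1$, and let $E'\sim q\lambda$. By Markov's inequality, $|E'\cap B|<k(B)$ with probability at least $1-1/q$. In that case some $g\in\RM(r',m)$ vanishes on $E'\cap B$ but not on $B$. Hence there is a point $x\in B$ for which the family
\[
\mathcal A=\{A\subset B:\ \text{some }g\in\RM(r',m)\text{ vanishes on }A\text{ and has }g(x)=1\}
\]
has probability at least $(1-1/q)2^{-m}$ under $q\lambda$. By Lemma~\ref{lem:thin} and Markov's inequality, $\Delta(E\cap B)<2^j$ except with probability $\frac q{q-1}2^mq^{-2^j}$.

Suppose that $\Delta(E\cap B)<2^j$. Then some $g\in\RM(r',m)$ with $g(x)=1$ is nonzero at fewer than $2^j$ points of $E\cap B$. A product of $j$ independent uniform affine functions, each equal to $1$ at $x$, is nonzero at any other given point with probability $2^{-j}$. So one such product vanishes at all those points other than $x$. Multiplying $g$ by it gives a word of $C^\perp$ that equals $1$ at $x$ and $0$ on $(E\cap B)\setminus\{x\}$. Consequently
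\[
C[E\cap B]=C[E\cap(B\setminus\{x\})].
\]

The point $x$ depends on $B$ but not on $E$. Start from $B=\F^m$, remove one such point at a time until $B$ is empty, and take a union bound over the $2^m$ steps.
\end{proof}

To verify \eqref{eq:cut} we use an approximate form of Wei's theorem on generalized Hamming weights \cite{Wei}.

\begin{mylem}
\label{lem:rank}
For $0\le r<m$, $0\le k\le m$ and $B\subset\F^m$,
\begin{align}
\dim\RM(r,m)[B]&\le\rho(r,m)\,|B|,\label{eq:rank1}\\
\dim\RM(r,m)[B]&\le\big(\rho(r-k,m-k)+2^{k-m}|B|\big)\,|B|.\label{eq:rank2}
\end{align}
\end{mylem}
\begin{proof}
The Hamming ball $\Gamma\subset\F^{m-k}$ of radius $m-r-1$ has density $1-\rho(r-k,m-k)$. For an affine map $\pi:\F^m\to\F^{m-k}$, let $B_\pi$ be the set of $x\in B$ such that $\pi(x)\in\Gamma$ and no other point of $B$ has the same image. By interpolation on $\Gamma$, every function on $B_\pi$ extends to a word of $\RM(m-r-1,m)$. By duality, $\dim\RM(r,m)[B]\le|B|-|B_\pi|$. Averaging over translations, with $k=0$, gives \eqref{eq:rank1}. Averaging over all affine maps gives \eqref{eq:rank2}, since two distinct points collide with probability $2^{k-m}$.
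\end{proof}

For constant $\lambda$, the next inequality is due to Samorodnitsky (see \cite{Sam} and, for this form, \cite{HSS}).

\begin{mylem}
\label{lem:sam}
For a linear code $C$, a vector $\lambda$ of probabilities and $\theta_x=2^{\lambda_x}-1$,
\[
\log\sum_{c\in C}\prod_{x\in c}\theta_x\le\EE_{E\sim\lambda}\dim C[E].
\]
\end{mylem}
\begin{proof}
The sum equals $\EE_{E\sim\theta}2^{G(E)}$ with $G(E)=\dim C[E]$. Adding a point to $E$ increases $G$ by an amount $u\in[0,1]$. By convexity in $u$, we have $\log(1-\theta_x+\theta_x2^u)\le u\lambda_x$. So the $\theta_x$-average of $2^G$ over the coordinate $x$ is at most $2^{G'}$, where $G'$ is the $\lambda_x$-average of $G$. The increments of $G'$ again lie in $[0,1]$, and we repeat the step for each coordinate.
\end{proof}

\begin{mycor}
\label{cor:two}
The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Fix $\kappa\ge0$, $0<\lambda_0<1-R$ and $\lambda_0\le\lambda_1<1-R(\kappa)$, and put $\theta_i=2^{\lambda_i}-1$. Let $S$ be any set with $|S|\le N2^{-\kappa\sqrt n+n^{2/5}}$, and let $\lambda$ equal $\lambda_1$ on $S$ and $\lambda_0$ elsewhere. Then
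\[
\PP_{E\sim\lambda}\big(C_n[E]\ne\{0\}\big)\le\frac1N\qquad\text{and}\qquad\sum_{c\in C_n}\theta_1^{|c\cap S|}\theta_0^{|c\setminus S|}\le2.
\]
\item[(ii)] If $0\le n-m=O(n^{2/3}\log^{3/2}n)$, there is $\theta\in(0,1)$ with $\log(1/\theta)=O(n^{1/3}\log^3n)$ and $\sum_{c\in\RM(r_n,m)}\theta^{|c|}\le2$.
\end{enumerate}
\end{mycor}
\begin{proof}
Take $j=\lceil3\log n\rceil$. For fixed $q$ and $m\le n$, the bound of Proposition~\ref{prop:cut} is eventually below $1/N$. The expected dimension in Lemma~\ref{lem:sam} is then at most $1$. So in both parts it suffices to verify \eqref{eq:cut}.

(i) Choose $q>1$ with $q^2\lambda_0<1-R$ and $q^2\lambda_1<1-R(\kappa)$. If $\kappa=0$, use \eqref{eq:rank1} and \eqref{eq:clt}. Now let $\kappa>0$. If $|B|>n|S|$, then $\lambda(B)\le(\lambda_0+1/n)|B|$, and \eqref{eq:rank1} again suffices. If $|B|\le n|S|$, use \eqref{eq:rank2} with $k=\lfloor\kappa\sqrt n-n^{2/5}-2\log n\rfloor$. Then $2^{k-n}|B|\le1/n$, so the right side of \eqref{eq:cut} is at least $(1-R(\kappa)-o(1))|B|\ge q^2\lambda_1|B|$.

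(ii) By \eqref{eq:rank1}, condition \eqref{eq:cut} holds for $q=2$ and the constant $\lambda=\frac14(1-\rho(r_n+j,m))$. Put $t=r_n+j+1$, so that $|2t-m|=O(n^{2/3}\log^{3/2}n)$. Since $h(z)\ge4z(1-z)$,
\[
4\lambda\ge2^{-m}\binom mt\ge\frac{2^{-m(1-h(t/m))}}{m+1}\ge\frac{2^{-(2t-m)^2/m}}{m+1}.
\]
Thus $\theta=2^\lambda-1\ge\lambda/2$ has the required size.
\end{proof}

\subsection{Containers for low-weight codewords}

\begin{mythe}[Containers]
\label{the:cont}
For all large $n$ and every $w\in[d_n,N]$, there is a family $\mathcal S$ of at most $2^{5w/n}$ subsets of $\F^n$, each of size at most $2^{n^{2/5}}w$, such that every $c\in C_n$ with $|c|\le w$ satisfies $|c\setminus S|\le n^{-1/20}w$ for some $S\in\mathcal S$.
\end{mythe}

The container of a codeword will be predicted from its values on one small set $T$. The next proposition constructs $T$. It holds for arbitrary random words with affine symmetry. Comparing chain-rule terms by means of affine maps is an idea that also appears in \cite{AY}.

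\begin{myprop}
\label{prop:pred}
For all large $n$ there are an integer $m$ with $0\le n-m=O(n^{2/3}\log^{3/2}n)$ and a set $T\subset\F^n$ with $|T|\le N/n^2$ such that the following holds. Let $f$ be a random word whose law is invariant under affine permutations of $\F^n$, and let $f'$ be its restriction to an affine subspace of dimension $m$. Then
\[
H\big(f(x)\mid f\cap T\big)\le2^{1-m}H(f')\qquad\text{for every }x\in\F^n.
\]
\end{myprop}
\begin{proof}
Put
\begin{gather*}
L=\lceil n^{2/3}\rceil,\qquad M=\lfloor n/L\rfloor-1,\qquad D=\lceil\sqrt{2L\ln n}\,\rceil,\\
\ell=\lfloor L/2-3D\log n\rfloor,\qquad m=2(\ell-D)M.
\end{gather*}
Then $0\le n-m\le2L+M(6D\log n+2D+2)=O(n^{2/3}\log^{3/2}n)$. Call a binary block of length at most $L$ \emph{balanced} if its weight is within $D$ of half its length. By Hoeffding's inequality, a uniform block is unbalanced with probability at most $2n^{-4}$.

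\emph{The set $T$.} Split the coordinates so that $\F^n=U_0\oplus U_1\oplus\cdots\oplus U_M$, where $U_b=\F^L$ for $b\ge1$ and $\dim U_0\ge L$. Write $x_{(b)}$ for the component of $x$ in $U_b$. Let $T$ consist of the points for which some $x_{(b)}$ with $b\ge1$ is unbalanced. Then $|T|\le N/n^2$. The claim is trivial for $x\in T$, so fix $x\notin T$.

For $b\ge1$, consider the vectors supported inside the support of $x_{(b)}$. Among them take a maximal subspace whose nonzero vectors all have weight greater than $2D$. By maximality its covering radius is at most $2D$. A ball of that radius has at most $n^{2D}$ points, so the dimension of the subspace is at least $|x_{(b)}|-2D\log n\ge\ell$. Let $V_b$ be an $\ell$-dimensional subspace of it. Adding a nonzero vector of $V_b$ to $x_{(b)}$ lowers its weight by more than $2D$. Hence
\begin{equation}
x+v\in T\quad\text{whenever }v_{(b)}\in V_b\setminus\{0\}\text{ for some }b\ge1.
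\label{eq:T}
\end{equation}
Let $V_b'$ be a complement of $V_b$ in $U_b$, and let $V_0'=U_0$. Each $V_b'$ has dimension at least $\ell$.

\emph{Embedding the past of a point in $T$.} Split the coordinates of $\F^m$ into consecutive blocks $1,\ldots,M$ of length $2(\ell-D)$. Call $s\in\F^m$ \emph{good} if all its blocks are balanced. At least half of the points are good, and each block of a good point has at most $\ell$ ones and at most $\ell$ zeros. Order $\F^m$ by the value of $\sum_is_i2^i$. For $v\ne0$, we have $s+v<s$ exactly when $s_i=1$ at the largest index $i$ with $v_i=1$.

Fix a good $s$, and define a linear map $\phi:\F^m\to\F^n$ on the unit vectors $e_i$ of each block $b$ as follows:
\begin{itemize}
\item those with $s_i=1$ go to linearly independent vectors of $V_b$;
\item those with $s_i=0$ go to linearly independent vectors of $V_{b-1}'$.
\end{itemize}
The target spaces form a direct sum, so $\phi$ is injective. Suppose that $s+v<s$, and let $b$ be the block containing the largest nonzero index of $v$. Then $v$ vanishes on all later blocks, so $\phi(v)$ has no component in $V_b'$. Its component in $V_b$ is nonzero. By \eqref{eq:T}, the injective affine map $\psi(z)=x+\phi(z+s)$ sends $s$ to $x$ and every $z<s$ into $T$.

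\emph{The chain rule.} Identify the domain of $f'$ affinely with $\F^m$. By invariance, $f\circ\psi$ has the law of $f'$. Therefore, for every good $s$,
\[
H\big(f(x)\mid f\cap T\big)\le H\big(f'(s)\mid f'(z),\ z<s\big).
\]
The right sides, summed over all $s\in\F^m$, add up to $H(f')$. At least $2^{m-1}$ points are good, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:cont}]
Let $\mathcal F$ be any nonempty affine-invariant set of codewords of weight at most $w$, and let $f$ be uniform on $\mathcal F$. Then $\PP(f(x)=1)\le w/N$ for every $x$. Take $m$ and $T$ from Proposition~\ref{prop:pred}, and $\theta$ from Corollary~\ref{cor:two}(ii). Since $f'\in\RM(r_n,m)$, Gibbs' inequality gives
\[
H(f')\le\log\sum_{c\in\RM(r_n,m)}\theta^{|c|}+\EE|f'|\,\log\frac1\theta\le1+\frac{2^mw}N\log\frac1\theta.
\]
Also $2^mw/N\ge2^{m-n}d_n\ge1$. Hence
\begin{equation}
H\big(f(x)\mid f\cap T\big)\le\beta_n\frac wN,\qquad\beta_n=2+2\log\frac1\theta=O(n^{1/3}\log^3n).
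\label{eq:ent}
\end{equation}

For each possible value $t$ of $f\cap T$, put
\[
\pi_x(t)=\PP\big(f(x)=1\mid f\cap T=t\big),\qquad S(t)=\big\{x:\pi_x(t)\ge2^{-n^{2/5}}\big\}.
\]
Since $\sum_x\pi_x(t)\le w$, we have $|S(t)|\le2^{n^{2/5}}w$. For $x\notin S(t)$, we have $h(\pi_x(t))\ge n^{2/5}\pi_x(t)$. So \eqref{eq:ent} gives
\[
\EE\big|f\setminus S(f\cap T)\big|\le n^{-2/5}\beta_nw\le\tfrac14n^{-1/20}w.
\]
Moreover $\EE|f\cap T|\le w/n^2$. By Markov's inequality, at least half of the words $c\in\mathcal F$ satisfy both $|c\cap T|\le4w/n^2$ and $|c\setminus S(c\cap T)|\le n^{-1/20}w$.

Put into $\mathcal S$ the sets $S(t)$ with $|t|\le4w/n^2$, together with their images under all affine permutations. This adds at most $2^{4w/n}2^{n^2+n}$ sets. The words of $\mathcal F$ that still have no container form an affine-invariant set of size at most $|\mathcal F|/2$. Start from all codewords of weight at most $w$ and repeat. After at most $N+1$ rounds none remain, and $|\mathcal S|\le(N+1)2^{n^2+n}2^{4w/n}\le2^{5w/n}$ because $w\ge d_n$.
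\end{proof}

Let $\mathsf A_n(w)$ be the number of words of $C_n$ of weight at most $w$.

\begin{mycor}
\label{cor:weight}
If $d_n\le w=o(N)$ and $\log(N/w)/\sqrt n\to\kappa\in[0,\infty]$, then
\[
\frac1w\log\mathsf A_n(w)\to\log\frac1{2^{1-R(\kappa)}-1}.
\]
\end{mycor}
\begin{proof}
\emph{Upper bound.} Fix $\kappa'\in[0,\kappa)$, or $\kappa'=0$ if $\kappa=0$. Apply Corollary~\ref{cor:two}(i), with $\kappa'$, to each container of Theorem~\ref{the:cont}. This gives
\[
\mathsf A_n(w)\le2^{5w/n}\cdot2\,\theta_1^{-w}\theta_0^{-n^{-1/20}w}.
\]
Let $n\to\infty$, then $\lambda_1\to1-R(\kappa')$, and then $\kappa'\to\kappa$.

\emph{Lower bound.} We may assume $\kappa<\infty$. Fix $2^{1-R(\kappa)}-1<\theta<1$ and $0<\epsilon<\frac12$. Put $k=\lceil\log(nN/w)\rceil$, $N'=2^{n-k}\le w/n$ and $C'=\RM(r_n-k,n-k)$. By the MacWilliams identity and \eqref{eq:clt},
\[
Z=\sum_{c\in C'}\theta^{|c|}\ge|C'|\Big(\frac{1+\theta}2\Big)^{N'}\ge2^{\delta N'}
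\]
for a constant $\delta>0$ and all large $n$. Let $\bar w$ be the mean weight under the distribution $\theta^{|c|}/Z$ on $C'$. The entropy of this distribution lies between $\log Z$ and $N'h(\bar w/N')$, so $\bar w/N'$ is bounded away from $0$.

Draw $t=\lfloor(1-\epsilon)w/\bar w\rfloor$ independent words from this distribution. Since $w=o(N)$, we have $t\le2^k$ for large $n$. Placing the words on $t$ parallel subcubes of codimension $k$ gives a word of $C_n$. Its weight has mean $(1-\epsilon-o(1))w$ and variance at most $tN'\bar w\le w^2/n$. So it lies in $[(1-2\epsilon)w,w]$ with probability at least $\frac12$. Each such outcome has probability at most $\theta^{(1-2\epsilon)w}$, and therefore $\mathsf A_n(w)\ge\frac12\theta^{-(1-2\epsilon)w}$. Let $\epsilon\to0$ and $\theta\to2^{1-R(\kappa)}-1$.
\end{proof}

\begin{myrem}
\label{rem:union}
The product $\mathsf A_n(w)(1-p)^w$ is exponentially large in $w$ when $2^{1-R(\kappa)}-1<1-p$. Since $2^u-1<u$ on $(0,1)$, this happens on an interval of values $\kappa>\kappa^*(p)$. There the expected number of low-weight codewords avoiding $P$ is huge, although by Theorem~\ref{the:short} typically no nonzero one exists.
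\end{myrem}

\subsection{The distance of a randomly shortened code}

\begin{proof}[Proof of Theorem~\ref{the:short}]
Proposition~\ref{prop:conv} gives the first case and the lower bound in the second. Let $\kappa>\kappa^*(p)$ and $w_0=N2^{-\kappa\sqrt n}$. The complement $E$ of $P$ satisfies $E\sim\lambda_1$, where $\lambda_1=1-p<1-R(\kappa)$. We claim that there is a constant $\gamma>0$ such that, for large $n$ and all $w\in[d_n,w_0]$,
\begin{equation}
\PP\big(E\text{ contains a codeword of weight in }[w/2,w]\big)\le2^{-\gamma w}.
\label{eq:dyadic}
\end{equation}

Choose $q>1$ and $0<\lambda_0\le\lambda_1$ with $q^2\lambda_1<1-R(\kappa)$ and $q^2\lambda_0<1-R$. Fix a container $S$ from Theorem~\ref{the:cont}, and let $\nu$ equal $\lambda_1$ on $S$ and $\lambda_0$ elsewhere. By Corollary~\ref{cor:two}(i), the family $\mathcal A=\{A:C_n[A]=\{0\}\}$ has probability at least $\frac12$ under $q^2\nu$. Its distance function satisfies $\Delta(B)\ge\dim C_n[B]$ for every $B$. So for $E_1\sim q\nu$ and $\alpha=\frac14\log q$, Lemma~\ref{lem:thin} gives
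\[
\PP\big(\dim C_n[E_1]>\alpha w\big)\le2q^{-\alpha w}.
\]
Keep each point of $E_1$ independently with probability $1/q$, to obtain $E_2\sim\nu$. A given word of weight at least $w/2$ survives with probability at most $q^{-w/2}$. Hence
\begin{equation}
\PP\big(E_2\text{ contains a codeword of weight}\ge w/2\big)\le2q^{-\alpha w}+q^{-w/4}.
\label{eq:E2}
\end{equation}

A set with the law of $E_2$ can also be obtained from $E$, by keeping each point outside $S$ with probability $\lambda_0/\lambda_1\ge\lambda_0$. A word $c\subset E$ with $|c\setminus S|\le n^{-1/20}w$ survives this with probability at least $\lambda_0^{n^{-1/20}w}$. So the probability that $E$ contains such a codeword of weight at least $w/2$ is at most $\lambda_0^{-n^{-1/20}w}$ times the right side of \eqref{eq:E2}. A union bound over the $2^{5w/n}$ containers proves \eqref{eq:dyadic}.

Apply \eqref{eq:dyadic} to the values $w=2^{-i}w_0\ge nd_n$, $i\ge0$. There are at most $n$ of them, and their intervals cover $[nd_n,w_0]$. For smaller weights, Corollary~\ref{cor:weight} with $\kappa=\infty$ gives $\mathsf A_n(w)=2^{o(w)}$. This is uniform in $d_n\le w\le nd_n$, since it holds along every such sequence. Therefore
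\[
\PP\big(d(C_n,P)\le w_0\big)\le\sum_{w=d_n}^{nd_n}\mathsf A_n(w)(1-p)^w+n2^{-\gamma nd_n}\le(1-p)^{(1-o(1))d_n}.\qedhere
\]
\end{proof}

\subsection{The decoder}
\label{sec:decoder}

\begin{proof}[Proof of Theorem~\ref{the:main}(a)]
Put $\tau=2^{-N2^{-\kappa\sqrt n}}<1$. We use Forney's rule \cite{Forney}: return $\hat c$ if
\[
\sum_{c\neq\hat c}W^N(y|c)\le\tau\,W^N(y|\hat c),
\]
and erase if there is no such codeword. For an output of positive probability, at most one codeword qualifies. Summing the inequality over the outputs that are not erased gives $\pue\le\tau$.

Let $\Lambda_x$ be the likelihood of the wrong bit at position $x$ divided by that of the transmitted bit. These variables are i.i.d., their law does not depend on the codeword, and $\Lambda_x=0$ exactly on the noiseless set $P\sim I_0$. We have
\[
\per\le\PP\Big(\sum_{c\in C_n\setminus\{0\}}\ \prod_{x\in c}\Lambda_x>\tau\Big).
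\]
Fix $\kappa^*(I_0)<\kappa'<\kappa$ and put $w_0=N2^{-\kappa'\sqrt n}$. By Theorem~\ref{the:short}, all terms with $|c|\le w_0$ vanish, except with probability $(1-I_0)^{(1+o(1))d_n}$. Let $\Sigma$ be the sum of the terms with $|c|>w_0$. Since $d_n=N^{1/2+o(1)}$, it remains to show that $\PP(\Sigma>\tau)\le2^{-N^{1-o(1)}}$.

For small $\epsilon\in(0,I_0)$, write $W=\epsilon\cdot\BSC(0)+(1-\epsilon)\cdot W_1$. Let $W'$ be obtained from $W_1$ by replacing $\BSC(0)$ with $\BSC(\epsilon)$. As $\epsilon\to0$ we have $I(W')\to I(W)$, so we can fix $\epsilon$ with $I(W')>R$. The ratios $\Lambda_x'$ of $W'$ satisfy $|\log\Lambda_x'|\le b$ for a constant $b>0$. Using the same components and the same noise for $W_1$ and $W'$ gives a coupling in which
\[
\Lambda_x\le\zeta_x\Lambda_x',
\]
where the $\zeta_x\in\{0,1\}$ are i.i.d.\ with mean $1-\epsilon$ and independent of $\Lambda'$.

Put $\Sigma'=\sum_{c\in C_n}\prod_{x\in c}\Lambda_x'\ge1$. Then $1/\Sigma'$ is the posterior probability of the transmitted codeword given the output $Y'$ of $W'$. If $p_{\mathrm{ML}}$ denotes the maximum-likelihood error probability on $W'$, the theorem of Abbe and Sandon gives
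\[
\EE[1/\Sigma']=\EE\sum_c\PP(c\mid Y')^2\ge(1-p_{\mathrm{ML}})^2\to1.
\]
So $\log\Sigma'\in[0,1]$ with probability tending to $1$. Changing one $\Lambda_x'$ changes $\log\Sigma'$ by at most $2b$, and the bounded differences inequality \cite{McD} gives
\[
\PP\big(|\log\Sigma'-\EE\log\Sigma'|\ge t\big)\le2\exp\big(-t^2/(2b^2N)\big).
\]
These two facts imply $\EE\log\Sigma'=O(\sqrt N)$. Put $\eta=\frac13\log\frac1{1-\epsilon}$. Since $w_0=N^{1-o(1)}$, it follows that $\PP(\Sigma'>2^{\eta w_0})\le2^{-N^{1-o(1)}}$.

When $\Sigma'\le2^{\eta w_0}$, averaging over $\zeta$ gives
\[
\EE[\Sigma\mid\Lambda']\le(1-\epsilon)^{w_0}\Sigma'\le2^{-2\eta w_0}.
\]
By Markov's inequality, $\Sigma$ then exceeds $2^{-\eta w_0}$ with probability at most $2^{-\eta w_0}$. Finally, $2^{-\eta w_0}\le\tau$ for large $n$ because $\kappa'<\kappa$.
\end{proof}

\section{Discussion}

The constant $\kappa^*$ has a simple meaning. The part of a Reed--Muller code supported on a subcube has a rate that decreases with the codimension. Once this rate falls below $I_0$, the noiseless outputs exclude every competitor that differs from the transmitted word only on that subcube. Theorem~\ref{the:short} shows that, to the order considered, no other family of competitors survives at smaller weights.

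The decoder in Theorem~\ref{the:main} sums over the whole code, and we do not know whether a polynomial-time decoder can attain the same limit. We have not determined the rate-dependent term for SCE decoders, or for Ar{\i}kan's particular choice of information set. The converse concerns GP codes alone and does not apply once an outer check such as a CRC is added.

\end{document}
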